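\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\labs}{{\sfL_{\mathrm{abs}}}}
\newcommand{\lmae}{\ell_{\mathrm{mae}}}
\newcommand{\lhinge}{\ell_{\rho\text{-}\mathrm{hinge}}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Predictor-Rejector Multi-Class Abstention:\\ A Short Proof and Sharper Bounds}
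\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit multi-class learning with abstention when a predictor and a rejector are trained together. Mao, Mohri and Zhong proved $(\sH,\sR)$-consistency bounds for three surrogate losses in this setting, by analyzing four cases for each loss. We give one short argument for all three, under the same assumptions. Each base loss dominates a multiple of the error of a randomized classifier. Completing a square then splits the surrogate regret into a predictor term and a rejector term, and each controls its counterpart in the abstention regret. The proof recovers their theorem in full and improves two of the three bounds. A few more lines give bounds that do not grow with the number of classes, with the best absolute constants.
\end{abstract}

\section{Introduction}

When a wrong prediction is expensive, a classifier may do better to pay a known cost and abstain. The decision to abstain can be made in several ways. \emph{Confidence-based methods} threshold the classifier's scores \citep{chow1970,bartlett2008,ramaswamy2018}. The \emph{score-based formulation} treats abstention as one more label \citep{mozannar2020,cao2022}. The \emph{predictor-rejector formulation}, which is our subject, learns a separate function for the purpose \citep{cortes2016a,cortes2016b}.

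\citet{ni2019} showed that natural multi-class extensions of the binary predictor-rejector surrogates fail to be calibrated. This left a question: \emph{does the formulation have any consistent surrogate for more than two classes?} \citet*{mao2024} answered it with their main result, Theorem~2 of their paper. It gives $(\sH,\sR)$-consistency bounds for single-stage surrogates built on the mean absolute error, $\rho$-margin and constrained $\rho$-hinge losses. Their proof (their Appendix~G.2) has twelve cases: one for each choice of the loss, of the rejector's decision, and of the optimal decision. For the hinge loss, it also truncates the loss and compares with a modified hypothesis.

We prove the same theorem from two observations. The first is that, up to scale, each base loss is at least the error of a randomized classifier whose most likely output is the predicted label. For the hinge loss, one simply normalizes the hinge terms. The second is the identity
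\[
au + \frac{c}{u} - 2\sqrt{bc} \;=\; (a-b)\,u + \Big(\sqrt{bu}-\sqrt{c/u}\Big)^2 .
\]
Its left side is the normalized conditional regret of the surrogate. On the right, the first term pays for a wrong label and the second for a wrong decision about abstaining. Since the two errors are paid for separately, their combinations need not be enumerated.

The results are stated in Section~\ref{sec:main} and proved in Appendices~\ref{app:lemma} and~\ref{app:proofs}. Appendix~\ref{app:related} identifies the ingredients that come from earlier work. Our contributions are:
\begin{itemize}
\itemsep0em
\item A self-contained proof, about a page long, of the single-stage theorem of \citet{mao2024}, with constants at least as good (Theorem~\ref{thm:main}).
\item Bounds that do not grow with the number of classes, with optimal absolute constants (Theorem~\ref{thm:sharp}). These are not needed for the first result.
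\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We keep the setting and most of the notation of \citet{mao2024}. The input space is $\sX$ and the label set is $\sY=\{1,\dots,n\}$, with $n\ge2$. Given a distribution on $\sX\times\sY$, we write $p(x,y)$ for the probability of $y$ conditioned on $x$. All functions are measurable, and $t_+=\max\{t,0\}$.

\medskip\noindent\textbf{Predictor-rejector formulation.}
A predictor $h\in\sH$ assigns real scores $h(x,y)$ and outputs a label $\hh(x)$ of highest score, with ties broken by a fixed rule. A rejector $r\in\sR$ is a real function on $\sX$. The abstention loss is
\[
\labs(h,r,x,y)=\1_{\hh(x)\ne y}\1_{r(x)>0}+c\,\1_{r(x)\le0},
\]
where the cost $c\in[0,1]$ may depend on $x$.

The set $\sH$ is \emph{symmetric} if its score vectors at each $x$ are exactly the vectors $(f_1(x),\dots,f_n(x))$, with the $f_i$ chosen freely from one family of functions. The set $\sH$, or $\sR$, is \emph{complete} if each score $h(x,y)$, or $r(x)$, ranges over all of $\Rset$. Thus, when $\sH$ is symmetric and complete, every vector in $\Rset^n$ is a score vector at every $x$.

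\medskip\noindent\textbf{$(\sH,\sR)$-consistency bounds.}
For a loss $\sfL$, the conditional risk, its infimum and the calibration gap are
\[
\sC_\sfL(h,r,x)=\sum_{y}p(x,y)\,\sfL(h,r,x,y),\qquad
\sC^*_\sfL(x)=\inf_{h\in\sH,\,r\in\sR}\sC_\sfL(h,r,x),\qquad
\Delta\sC_\sfL=\sC_\sfL-\sC^*_\sfL .
\]
Let $\sE_\sfL(h,r)=\E_x[\sC_\sfL(h,r,x)]$, and let $\sE^*_\sfL(\sH,\sR)$ be its infimum over $\sH\times\sR$. The minimizability gap is $\sM_\sfL(\sH,\sR)=\sE^*_\sfL(\sH,\sR)-\E_x[\sC^*_\sfL(x)]\ge0$. We abbreviate
\[
\Reg_\sfL(h,r)=\E_x[\Delta\sC_\sfL(h,r,x)]
=\sE_\sfL(h,r)-\sE^*_\sfL(\sH,\sR)+\sM_\sfL(\sH,\sR).
\]
An $(\sH,\sR)$-consistency bound is an inequality $\Reg_\labs\le\Gamma(\Reg_\sfL)$ with $\Gamma$ non-decreasing.

\section{Single-stage predictor-rejector surrogate losses}
\label{sec:main}

Fix $\alpha,\rho>0$. The surrogates in question are
\begin{equation}
\label{eq:surrogate}
\sfL(h,r,x,y)=\ell(h,x,y)\,e^{\alpha r(x)}+\kappa\,c\,e^{-\alpha r(x)},
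\end{equation}
where the base loss $\ell$ and its scale $\kappa$ are one of the following:
\begin{align*}
\lmae(h,x,y)&=1-\frac{e^{h(x,y)}}{\sum_{y'}e^{h(x,y')}}, & \kappa&=1;\\
\ell_\rho(h,x,y)&=\min\Big\{1,\Big(1-\frac{h(x,y)-\max_{y'\ne y}h(x,y')}{\rho}\Big)_+\Big\}, & \kappa&=1;\\
\lhinge(h,x,y)&=\sum_{y'\ne y}\Big(1+\frac{h(x,y')}{\rho}\Big)_+, & \kappa&=n.
\end{align*}
These are the mean absolute error loss \citep{ghosh2017}, the $\rho$-margin loss and the constrained $\rho$-hinge loss \citep{lee2004}. The last carries the constraint $\sum_y h(x,y)=0$. As in \citet{mao2024}, symmetry and completeness are then understood subject to the constraint: the score vectors at each $x$ are all the vectors of sum zero. In their notation, \eqref{eq:surrogate} has $\Phi(t)=e^{-t}$, $\beta=\alpha$ and $\Psi(t)=\kappa t$.

\subsection{Consistency bounds}

\begin{theorem}[\textbf{Single-stage consistency bounds}]
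\label{thm:main}
Let $\sH$ be symmetric and complete, and let $\sR$ be complete. For every distribution, every $h\in\sH$ and every $r\in\sR$,
\[
\Reg_\labs(h,r)\le\Gamma\big(\Reg_\sfL(h,r)\big),
\]
where $\Gamma(t)=\sqrt{2nt}$ for $\lmae$, $\Gamma(t)=2\sqrt t$ for $\ell_\rho$, and $\Gamma(t)=\sqrt{2t}$ for $\lhinge$.
\end{theorem}

For all $t\ge0$, each of these functions is at most the corresponding one in Theorem~2 of \citet{mao2024}; see Table~\ref{tab:bounds}. Their theorem therefore follows in full.

The proof (Appendix~\ref{app:main}) writes both calibration gaps as sums of two terms and compares them term by term. The base loss enters only through Lemma~\ref{lem:base} in Appendix~\ref{app:lemma}. For the families of all measurable functions, we recover the answer that \citet[Corollary~3]{mao2024} gave to the question of \citet{ni2019}.

\begin{corollary}[\textbf{Excess error bounds}]
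\label{cor:excess}
Let $\sH$ and $\sR$ consist of all measurable functions, subject to the constraint in the case of $\lhinge$. With $\Gamma$ as in Theorem~\ref{thm:main}, for every distribution and all $h\in\sH$, $r\in\sR$,
\[
\sE_\labs(h,r)-\sE^*_\labs(\sH,\sR)\le\Gamma\big(\sE_\sfL(h,r)-\sE^*_\sfL(\sH,\sR)\big).
\]
\end{corollary}

\begin{table}[t]
\centering
\caption{The function $\Gamma(t)$ for each base loss.}
\label{tab:bounds}
\smallskip
\begin{tabular}{llll}
\toprule
Base loss & \citet[Theorem~2]{mao2024} & Theorem~\ref{thm:main} & Theorem~\ref{thm:sharp}\\
\midrule
$\lmae$ & $\max\{2n\sqrt t,\;nt\}$ & $\sqrt{2nt}$ & $\sqrt{5t}$\\
$\ell_\rho$ & $\max\{2\sqrt t,\;t\}$ & $2\sqrt t$ & $2\sqrt t$\\
$\lhinge$ & $\max\{2\sqrt{nt},\;t\}$ & $\sqrt{2t}$ & $\sqrt{5t/n}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Dependence on the number of classes}

Once the surrogate is divided by its scale $\kappa$, the number of classes can be removed from the bounds.

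\begin{theorem}[\textbf{Optimal absolute constants}]
\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:main},
\[
\Reg_\labs(h,r)\le\sqrt{K\Reg_\sfL(h,r)/\kappa},
\]
with $K=5$ for $\lmae$ and $\lhinge$, and $K=4$ for $\ell_\rho$. For each of the three losses, no smaller $K$ is valid for all $n$ and all constant costs $c\in(0,1)$.
\end{theorem}

The proof (Appendix~\ref{app:sharp}) adds one remark. The factor $n$ comes from randomized classifiers that give little weight to their most likely label. Such classifiers give little weight to every label, so their accuracy is low under any distribution.

\section{Conclusion}

We derived the single-stage consistency bounds of \citet{mao2024} from a comparison with a randomized classifier and a completed square. The same decomposition gives the best absolute constants. It also applies to any other base loss that satisfies the conclusion of Lemma~\ref{lem:base}. The two-stage and realizable guarantees of their paper are separate results, which we have not revisited.

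\appendix

\section{Related work}
\label{app:related}

The closest work is \citet{mao2024}, whose theorem also appears in the thesis of \citet{mao2025}. We know of no other proof of it. The surrogates \eqref{eq:surrogate} are theirs, and extend the binary ones of \citet{cortes2016a,cortes2016b}. The conclusions of Lemma~\ref{lem:base} also occur in their proof, derived separately for each loss. In particular, we take from their treatment of $\lmae$ the use of the fact that the largest softmax weight is at least $1/n$. Our observation is that, after a normalization, the same line handles the other two losses.

Without abstention, linear regret bounds for the constrained hinge loss were given by \citet{duchi2018} and \citet{awasthi2022b}. \citet{tan2022} treat hinge-like losses as extensions of a loss on the probability simplex, a viewpoint close to that of Lemma~\ref{lem:base}. The minimization of $bu+c/u$, and the resulting gap $(\sqrt b-\sqrt c)^2$ at $u=1$, belong to the classical analysis of the exponential loss \citep{friedman2000,zhang2004}. Passing from calibration gaps to risks by Jensen's inequality is standard \citep{zhang2004,bartlett2006,awasthi2022a}.

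Comparing a rejector with the value $r(x)=0$ is a step used by \citet{mohri2024} for a fixed predictor, and by \citet{mao2024}. \citet{cheng2023} prove a regret bound for regression with rejection by an analysis of cases. Separating predictor and rejector errors also has precedents. The two-stage analysis of \citet{mao2024} splits the abstention regret at the best rejector for the given predictor. \citet{liu2026} separate classifier and routing errors for a different surrogate, which averages hinge losses with routing probabilities. We split both regrets at the best predictor for the given rejector, which makes the remainder of the joint surrogate regret an exact square.

\section{A useful lemma}
\label{app:lemma}

Fix $x\in\sX$, and write $p_y=p(x,y)$ and $p_{\max}=\max_y p_y$. For $h\in\sH$, set
\[
a=\frac1\kappa\sum_y p_y\,\ell(h,x,y),\qquad
b=1-p_{\max},\qquad
\delta=p_{\max}-p_{\hh(x)} .
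\]
Thus $a$ is the normalized base risk, $b$ is the Bayes error at $x$, and $b+\delta\le1$ is the error of $h$ at $x$. Let $m=1$ for $\ell_\rho$, and $m=n$ for the other two losses.

\begin{lemma}
\label{lem:base}
Let $\sH$ be symmetric and complete. Then $\delta\le m(a-b)$ for every $h\in\sH$, and $\inf_{h\in\sH}a=b$.
\end{lemma}

\begin{proof}
There is a probability vector $q$ on $\sY$ such that
\begin{equation}
\label{eq:q}
\ell(h,x,y)\ge\kappa(1-q_y)\ \text{ for all }y,
\qquad q_{\hh(x)}=\max_y q_y\ge 1/m .
\end{equation}
For $\lmae$, take the softmax of the scores. For $\ell_\rho$, take the point mass at $\hh(x)$, since every other label has loss $1$. For $\lhinge$, let $v_y=(1+h(x,y)/\rho)_+$ and $V=\sum_y v_y$, and take $q=v/V$. The scores sum to zero, so $V\ge n$, and the loss is $V(1-q_y)\ge n(1-q_y)$.

Averaging \eqref{eq:q} with the weights $p_y$ gives
\begin{equation}
\label{eq:chain}
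a-b\;\ge\;p_{\max}-\sum_y p_yq_y\;=\;\sum_y q_y(p_{\max}-p_y)\;\ge\;q_{\hh(x)}\,\delta\;\ge\;\delta/m .
\end{equation}
In particular, $a\ge b$. Now let $p_k=p_{\max}$, and take the zero-sum scores $h(x,y)=\tau(n\1_{y=k}-1)$. They give $\ell(h,x,y)=\kappa\1_{y\ne k}$, and hence $a=b$: at $\tau=\rho$ for $\ell_\rho$ and $\lhinge$, and in the limit $\tau\to\infty$ for $\lmae$.
\end{proof}

\section{Proofs of main theorems}
\label{app:proofs}

\subsection{Proof of the single-stage consistency bounds (Theorem~\ref{thm:main})}
\label{app:main}

\begin{proof}
Fix $x$, keep the notation of Appendix~\ref{app:lemma}, and put
\[
u=e^{\alpha r(x)},\qquad s=\sqrt{bu}-\sqrt{c/u},\qquad \sigma=\1_{u>1}-\1_{u\le1}.
\]

\noindent\textbf{The two gaps.}
The conditional abstention risk is $(b+\delta)\1_{u>1}+c\1_{u\le1}$. Every label and both signs of $r(x)$ are available, so its infimum is $\min\{b,c\}$. Hence
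\begin{equation}
\label{eq:target}
\Delta:=\Delta\sC_\labs(h,r,x)=\delta\1_{u>1}+z,\qquad\text{where } z=\big(\sigma(b-c)\big)_+ .
\end{equation}
The conditional surrogate risk, divided by $\kappa$, is
\[
au+c/u=2\sqrt{bc}+(a-b)u+s^2 .
\]
The last two terms are nonnegative and can be made arbitrarily small together. Indeed, first choose $u=\sqrt{c/b}$ (take $u$ large if $b=0$, or small if $c=0$), and then choose $h$ by Lemma~\ref{lem:base}. Hence $\sC^*_\sfL(x)=2\kappa\sqrt{bc}$, and
\begin{equation}
\label{eq:sur}
D:=\Delta\sC_\sfL(h,r,x)/\kappa=(a-b)u+s^2 .
\end{equation}

\noindent\textbf{Comparison.}
The terms of \eqref{eq:target} are controlled by those of \eqref{eq:sur}:
\begin{equation}
\label{eq:terms}
\delta\1_{u>1}\le m(a-b)u,\qquad
z\le(\sqrt b+\sqrt c)\,|s|\le2|s| .
\end{equation}
The first bound follows from Lemma~\ref{lem:base} and $\1_{u>1}\le u$. For the second, $s$ is non-decreasing in $u$ and equals $\sqrt b-\sqrt c$ at $u=1$. So $\sigma(\sqrt b-\sqrt c)\le\sigma s\le|s|$, and we multiply by $\sqrt b+\sqrt c$.

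Since $0\le z\le\Delta\le1$, it follows that
\[
\Delta^2=(\Delta+z)\,\delta\1_{u>1}+z^2\le2m(a-b)u+4s^2\le\max\{2m,4\}\,D .
\]
Taking expectations over $x$,
\[
\Reg_\labs(h,r)^2=(\E_x[\Delta])^2\le\E_x[\Delta^2]\le\frac{\max\{2m,4\}}{\kappa}\,\Reg_\sfL(h,r).
\]
The constant is $2n$ for $\lmae$, $4$ for $\ell_\rho$, and $2$ for $\lhinge$.
\end{proof}

\subsection{Proof of the excess error bounds (Corollary~\ref{cor:excess})}

\begin{proof}
Since $\sM_\labs\ge0$, it suffices to show that $\sM_\sfL=0$. Fix $\epsilon>0$. At each $x$, use the scores from the end of the proof of Lemma~\ref{lem:base}, with $k$ the first most likely label. A single value of $\tau$ gives $a\le b+\epsilon$ for all $x$. Define $r$ by $u=\sqrt{(c+\epsilon)/(b+\epsilon)}$. This pair is measurable, and its conditional risk is at most $2\kappa\sqrt{(b+\epsilon)(c+\epsilon)}$. As $\epsilon\to0$, this bound tends to $\sC^*_\sfL(x)$ uniformly in $x$.
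\end{proof}

\subsection{Proof of the optimal absolute constants (Theorem~\ref{thm:sharp})}
\label{app:sharp}

\begin{proof}
\textbf{Upper bounds.}
Theorem~\ref{thm:main} gives $K=4$ for $\ell_\rho$. For the other losses, it suffices to show $\Delta^2\le5D$ and take expectations as before.

Since $q_{\hh(x)}$ is the largest entry of $q$, we have $\sum_y p_yq_y\le q_{\hh(x)}$. The first inequality of \eqref{eq:chain} then gives $\delta\le p_{\max}\le q_{\hh(x)}+(a-b)$. Multiplying by $\delta$ and using $q_{\hh(x)}\delta\le a-b$, we obtain
\[
\delta^2\le(1+\delta)(a-b).
\]
If $u\le1$, then $\Delta^2=z^2\le4D$. If $u>1$, then $z$ vanishes unless $c<b$, so \eqref{eq:terms} gives $z\le2\sqrt b\,|s|$. By the Cauchy--Schwarz inequality and $b+\delta\le1$,
\[
\Delta^2\le\Big(\sqrt{1+\delta}\,\sqrt{(a-b)u}+2\sqrt b\,|s|\Big)^2\le(1+\delta+4b)\,D\le5D .
\]

\noindent\textbf{Lower bounds.}
Concentrate the distribution on one input $x$. A valid constant must then satisfy $K\ge\Delta^2/D$ whenever $D>0$.

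For $\ell_\rho$, take $p$ uniform, $c=1-\frac1{2n}$, $r(x)=0$, and $h$ with $a=b=1-\frac1n$. Then $\Delta=c-b$ and $D=(\sqrt c-\sqrt b)^2$. Thus $K\ge(\sqrt b+\sqrt c)^2$, which tends to $4$ as $n\to\infty$.

For $\lmae$ and $\lhinge$, let $n\ge7$, $\eta=\frac1{n-1}$ and $c=1-5\eta$. Take all scores at $x$ equal to zero. Give the label $\hh(x)$ probability $0$ and every other label probability $\eta$. Then $a=1-\frac1n$ and $b=1-\eta$, so $a-b=\eta/n\le\eta^2$. For $r(x)>0$ we have $\Delta=1-c=5\eta$, while, as $r(x)\downarrow0$,
\[
D\;\longrightarrow\;\frac{\eta}{n}+\frac{(4\eta)^2}{(\sqrt b+\sqrt c)^2}\;\le\;\eta^2\Big(1+\frac4c\Big).
\]
Thus $K\ge25/(1+4/c)$, which tends to $5$ as $n\to\infty$.
\end{proof}

\end{document}
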